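# Capacity of the nondispersive nonlinear optical fiber channel with a pulse-projection detector: all input powers at weak noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reznichenko, Chernykh, Smirnov, and Terekhov introduced a discrete-time model of a zero-dispersion fiber whose detector removes the nonlinear phase and projects onto the transmitted pulse. They calculated its capacity to leading order in an intermediate power range. For pulses with at least two nonzero samples and small noise parameter $\varepsilon=\gamma QL^2/\Delta$, we prove a capacity formula valid at every input power $P$. Its error is $O(\varepsilon^a)$ with an absolute $a>0$. Under fixed bounds on the pulse samples, the error is uniform in $P$ and in the number of samples per pulse. The formula confirms the earlier result in the lower part of the intermediate range and corrects it in the upper part. There the input previously found to be optimal loses an unbounded number of nats as $\varepsilon\to0$. For the same pulses and any fixed noise level, we also prove that the capacity of the discrete model is $\log\log P+\chi+o(1)$ as $P\to\infty$, and we identify $\chi$.

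## I. Introduction

The fiber with zero dispersion is the simplest channel in which distributed noise interacts with the Kerr nonlinearity. The law of one output sample was obtained by Mecozzi [1]. The per-sample capacity grows as $\frac12\log P$ at very large power [2–4]. At intermediate power it was found to grow as $\log\log P$ [5], and the first correction in the noise was calculated in Ref. [6].

Reznichenko, Chernykh, Smirnov, and Terekhov [7] extended the model to pulses of duration $T_0$, sampled with spacing $\Delta$ and received by a projecting detector; see also the review [8]. Let $\gamma$ be the Kerr coefficient, $L$ the fiber length, $Q$ the noise density, and $\xi$ the pulse parameter defined in Sec. II. Their main result, Eq. (47) of Ref. [7], is equivalent to

$$
\mathcal C_0(P)=\log\inf_{\lambda\ge0}\frac{T_0}{eQL}\int_0^\infty\frac{e^{\lambda(P-x)}\,dx}{\sqrt{1+\xi^2\gamma^2L^2x^2/3}}. \tag{1}
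$$

It was derived from a Gaussian approximation, for smooth input densities, in the range $QL/\Delta\ll P\ll P_1=\Delta/(\gamma^2QL^3)$. We know of no earlier error bound for Eq. (1), and of no determination of this capacity beyond that range. For a related waveform model with filtering receivers and thermal noise, Kramer [9] proved an upper bound that grows as $\frac12\log P$.

Here we determine the capacity $\mathcal C$ of the model of Ref. [7] at all powers. Put

$$
\varepsilon=\frac{\gamma QL^2}{\Delta},\qquad P_*=\Big(\frac{\Delta}{\gamma^4QL^5}\Big)^{1/3}=\varepsilon^{2/3}P_1 .
$$

The intermediate range exists precisely when $\varepsilon\ll1$. For small $\varepsilon$ and pulses satisfying the mild condition (5) below, we prove that

$$
\mathcal C(P)=\log\Big[1+V(P)+e^{\chi}\log\big(1+P/P_1\big)\Big]+O(\varepsilon^a) \tag{2}
$$

uniformly in $P>0$ and in $T_0/\Delta$, where

$$
V(P)=\inf_{\lambda\ge0}\frac{T_0}{eQL}\int_0^\infty\frac{\exp\{\lambda(P-x)-\Phi((x/P_*)^{3/2})\}}{\sqrt{1+\xi^2\gamma^2L^2x^2/3}}\,dx. \tag{3}
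$$

The function $\Phi$ and the constant $\chi$ depend only on the pulse. They are defined in Eq. (15), and they become elementary when the number of samples is large. Equation (2) shows that the growth predicted by Eq. (1) stops near $P_*$, far below $P_1$. A long plateau follows, and then a second $\log\log P$ law with a different constant.

Several tools come from earlier work. The duality bound, the log-uniform input, and the fading number $\chi$ are taken from Lapidoth and Moser [10]. Fading channels appear as high-power limits of other fiber models in Ref. [11]. Tilted volume formulas like Eq. (1) occur in Refs. [5, 12], and the rule for combining two distinguishable sets of signals is Shannon's [13]. Passing from a small-ball bound on a Malliavin determinant to estimates in total variation is a known method [14]. The main new step is such a bound for the exact detector output, uniform in the power and in the number of samples.

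Section II specifies the model. Sections III and IV treat the law of the output and its conditional entropy. Section V contains the capacity theorems and their asymptotics. Two lemmas are proved in the Appendix.

## II. Model of the channel and the detector

As in Ref. [7], different pulses do not overlap, so it suffices to study one time slot. It contains $M=T_0/\Delta$ samples. The envelope has real samples $f_1,\dots,f_M$, and

$$
n_s=\frac1M\sum_jf_j^s,\qquad n_2=1,\qquad \xi^2=4n_6-3n_4^2\ge n_6\ge1 .
$$

The transmitted coefficient $C$ and the detected coefficient $\widetilde C$ are related by

$$
\partial_z\psi_j-i\gamma|\psi_j|^2\psi_j=\eta_j(z),\qquad \psi_j(0)=Cf_j,\qquad
\widetilde C=\frac1M\sum_jf_j\,\psi_j(L)\,e^{-i\gamma L|\psi_j(L)|^2}. \tag{4}
$$

The $\eta_j$ are independent circular white Gaussian noises of intensity $Q/\Delta$, and $\gamma>0$.

The capacity $\mathcal C(P)$, in nats, is the supremum of $I(C;\widetilde C)$ over all input laws with $E|C|^2\le P$. An equality constraint gives the same value, since surplus power can be placed at a remote point of vanishing probability.

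Throughout the paper we assume that, for some $F\ge2$,

$$
|f_j|\le F\ \text{ for all } j,\qquad |f_j|\ge1/F\ \text{ for at least two } j. \tag{5}
$$

Every pulse with two nonzero samples satisfies this for some $F$. A fixed continuous envelope satisfies it with a single $F$ for all large $M$. With only one nonzero sample the detector is invertible on that sample, and one recovers the per-sample channel.

The letter $K$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $F$ and, in moment bounds, on the order of the moment. The letter $a\in(0,1/2]$ denotes an absolute constant. Both may change from line to line. We write $h(\cdot)$ for differential entropy and identify $\mathbb C$ with $\mathbb R^2$.

Put $\sigma^2=QL/\Delta$, $c=C/\sigma$, $Z=\widetilde C/\sigma$, $p=P/\sigma^2$, and $r=|c|$. Three combinations will recur:

$$
\theta=\varepsilon r,\qquad \mu=\varepsilon r^2=\gamma L|C|^2,\qquad \tau=\varepsilon^2r^3=(|C|^2/P_*)^{3/2}.
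$$

By Lévy's characterization, $\psi_j\exp(-i\gamma\int_0^z|\psi_j|^2)$ is a complex Brownian motion [1]. The channel therefore has the exact representation

$$
\begin{gathered}
Z=\frac1M\sum_jf_jU_j(f_jc),\qquad U(x)=(x+B(1))\,e^{i\Theta},\\
\Theta=\varepsilon\Big(\int_0^1|x+B(s)|^2ds-|x+B(1)|^2\Big).
\end{gathered} \tag{6}
$$

The $U_j$ are built from independent complex Brownian motions $B_j$ with $E|B_j(1)|^2=1$. The variables $U(e^{i\phi}x)$ and $e^{i\phi}U(x)$ have the same law. Hence we may take $f_j\ge0$, and the entropy of $Z$ at a given input $c$ depends only on $r$. We denote it by $h_r$.

## III. Statistics of the detected coefficient

In Secs. III and IV we assume $\varepsilon\le F$, and expectations are taken at fixed $c$.

### A. Moments

The Cauchy–Schwarz inequality gives $|Z|^2\le M^{-1}\sum_j|U_j|^2$, so

$$
E|Z|^2\le r^2+1. \tag{7}
$$

Let $B^*=\sup_s|B(s)|$. Then $|\Theta|\le\varepsilon(4|x|B^*+B^{*2})$ and $|\nabla_x\Theta|\le4\varepsilon B^*$. For a fixed noise realization, the Jacobian matrix of $U$ therefore differs from the identity by at most $8\varepsilon(1+|x|)(1+B^*)^2$. Consequently

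$$
\|D_cZ-\mathbb 1\|\le\varepsilon(1+r)\Lambda,\qquad \Lambda=\frac KM\sum_j(1+B_j^*)^2. \tag{8}
$$

Since $EU(0)=0$, we also get $|EU(x)-x|\le K\varepsilon|x|(1+|x|)$. Use this for $|x|\le\varepsilon^{-1/3}$, and use $|EU(x)|^2\le|x|^2+1$ otherwise. Then $|EU(x)|\le(1+K\varepsilon^{2/3})|x|$ for all $x$. Expanding $|Z|^2$ into diagonal and off-diagonal terms, we obtain

$$
|EZ-c|\le K\varepsilon r(1+r),\qquad E|Z|^2\le(1+K\varepsilon^{2/3})r^2+1/M. \tag{9}
$$

### B. Normalized output

Take $c=r\ge0$, and set $t=\min(1,\theta)$, $s_1=1+rt^2$, $s_2=1+rt$. Thus $(s_1,s_2)=(1+\tau,1+\mu)$ for $\theta\le1$, and $s_1=s_2=1+r$ for $\theta\ge1$. Define

$$
S(r)=\sqrt M\Big(\frac{\operatorname{Re}(Z-EZ)}{s_1},\ \frac{\operatorname{Im}(Z-EZ)}{s_2}\Big).
$$

We call a planar random vector $S$ *regular* if it has a density $q$ and, for all Borel sets $A$ and all vectors $v$,

$$
E|S|^2\le K,\qquad \Pr(S\in A)\le K|A|^a,\qquad \|q(\cdot+v)-q\|_{L^1}\le K|v|^a. \tag{10}
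$$

For fixed $K$ and $a$, these conditions are preserved by mixtures. They are also preserved by weak limits, by the portmanteau theorem and the lower semicontinuity of total variation. A centered Gaussian vector is regular if its covariance is bounded and has determinant at least $1/K$.

**Lemma 1.** *The vector $S(r)$ is regular for every $r\ge0$.*

The proof is in the Appendix.

### C. Small phase noise

Let $\theta\le1$ and $\delta=\varepsilon(1+r)$. Consider one sample and put $\rho=f_jr$. Write $B(1)=\alpha+i\beta$. Then $\Theta=\varepsilon(\rho G+G')$, where

$$
G=2\operatorname{Re}\int_0^1(B(s)-B(1))\,ds,\qquad G'=\int_0^1|B|^2ds-|B(1)|^2 .
$$

The triple $(\alpha,\beta,G)$ is centered Gaussian, and $\beta$ is independent of the other two. Moreover $E\alpha^2=E\beta^2=1/2$, $EG^2=2/3$, and $E\alpha G=-1/2$. We have $\Theta=O(\delta)$ in every $L^m$, and

$$
U-\rho=\rho(\cos\Theta-1)+i\rho\sin\Theta+B(1)e^{i\Theta},\qquad r\delta^2\le Ks_1,\qquad r\delta\le s_2. \tag{11}
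$$

Taylor's formula gives, with errors in $L^2$,

$$
\operatorname{Re}U=\rho+\alpha-\tfrac12\tau f_j^3G^2+O(\delta s_1),\qquad
\operatorname{Im}U=\beta+\mu f_j^2G+O(\delta s_2).
$$

After centering, the errors of different samples are independent with mean zero, so their variances add. Hence $\|S(r)-S^0\|_{L^2}\le K\delta$, where

$$
S^0=\frac1{\sqrt M}\sum_j\Big(\frac{f_j\alpha_j-\frac\tau2f_j^4(G_j^2-\frac23)}{1+\tau},\ \frac{f_j\beta_j+\mu f_j^3G_j}{1+\mu}\Big).
$$

The term with $G_j^2$ is absent from the Gaussian approximation behind Eq. (1). It matters as soon as $\tau$ is of order one, that is, at $|C|^2\sim P_*$.

Let $S^G$ be the Gaussian vector obtained from $S^0$ by setting $\tau=0$ and keeping $\mu$. Define also

$$
Y_\tau=\frac1{\sqrt M}\sum_j\Big(f_j\alpha_j-\frac\tau2f_j^4\big(G_j^2-\tfrac23\big),\ f_j^3G_j\Big), \tag{12}
$$

and let $\widehat Y_\tau$ be $Y_\tau$ with its first coordinate divided by $1+\tau$. Then

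$$
\|S(r)-S^G\|_{L^2}\le K(\delta+\tau),\qquad
\|S(r)-\widehat Y_\tau\|_{L^2}\le K\Big(\delta+\frac1{1+\mu}\Big). \tag{13}
$$

### D. Large phase noise

Let $\phi_j$ be independent uniform angles. For $c=r>0$ put

$$
H=\frac1{\sqrt M}\sum_jf_j^2e^{i\phi_j},\qquad H_r=\frac{\sqrt M\,Z}{r}.
$$

**Lemma 2.** *For $\theta\ge1$ there is a coupling with $E|H_r-H|\le K\sqrt{M/\theta}$.*

This lemma is also proved in the Appendix. Since $EH=0$, it bounds $|EZ|$ by $Kr\theta^{-1/2}$. Lemma 1 bounds the variance of $Z$. Together they give

$$
1+E|Z|^2\le Kr^2(1/\theta+1/M)\qquad(\theta\ge1). \tag{14}
$$

## IV. Conditional entropy

For a planar random vector write $\chi(S)=\log\pi+E\log|S|^2-h(S)$. The quantities in Eqs. (2) and (3) are

$$
\Phi(\tau)=h(Y_\tau)-h(Y_0),\qquad \chi=\chi(H). \tag{15}
$$

Let $d(S,S')$ be the supremum of $|E\varphi(S)-E\varphi(S')|$ over functions whose derivatives of orders one, two, and three have norm at most one. For any coupling, $d\le E|S-S'|$.

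**Lemma 3.** *If $S,S'$, with densities $q,q'$, satisfy the first two conditions in Eq. (10), then $|h(S)|+|\chi(S)|\le K$ and*

$$
|h(S)-h(S')|+|\chi(S)-\chi(S')|\le K\|q-q'\|_{L^1}^{1/2}.
$$

*If both are regular, then $\|q-q'\|_{L^1}\le Kd(S,S')^a$.*

*Proof.* Let $x\ge1$. The set $\{q>x\}$ has area at most $1/x$, so $\Pr(q(S)>x)\le Kx^{-a}$. Also,

$$
\Pr(q(S)<1/x)\le\Pr(|S|>x^{1/4})+\pi x^{-1/2}\le Kx^{-1/2}.
$$

Thus $E\log^2q(S)\le K$. The same two conditions give $E\log^2|S|\le K$. The first assertions follow from the Cauchy–Schwarz inequality and the elementary bound

$$
|q\log q-q'\log q'|\le|q-q'|\,\big(1+|\log\max(q,q')|\big).
$$

For the last assertion we may assume $d\le1$. Convolve both densities with a Gaussian of width $b=d^{1/4}$. Each changes by at most $Kb^a$ in $L^1$. The two smoothed densities differ by at most $Kb^{-3}d$ in $L^1$. ∎

Define the weight

$$
w(r)=\frac M{\pi e}\,\frac{e^{-\Phi(\tau)}}{\sqrt{1+\xi^2\mu^2/3}} .
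$$

**Proposition 1.**

1. *For all $r$, $h_r=\log(s_1s_2/M)+O(1)$.*
2. *The function $\Phi(\tau)-\log(1+\tau)$ is bounded by $K$. As a function of $\log(1+\tau)$ it is Hölder continuous with exponent $a$ and constant $K$. In particular, $|\Phi(\tau)|\le K\tau^a$.*
3. *If $\varepsilon\le1$ and $r\le r_0:=\varepsilon^{-5/6}$, then $h_r=-\log w(r)+O(\varepsilon^a)$.*
4. *The vector $H$ is regular, so $|\chi|\le K$. If $\theta\ge M$, then $H_r$ is regular and*
$$
E\log\big[\pi(1+|Z|^2)\big]-h_r=\chi+O\big((M/\theta)^a\big).
$$

*Proof.* Part 1 follows from Lemmas 1 and 3, because $h_r=h(S(r))+\log(s_1s_2/M)$.

For part 2, fix the pulse and $\tau>0$, and let $\varepsilon\to0$. Then $\delta\to0$ and $\mu\to\infty$. By Eq. (13), $\widehat Y_\tau$ is a limit of regular vectors and is therefore regular. The Gaussian vector $Y_0$ has covariance determinant $\xi^2/12$, so it is regular too. Furthermore,

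$$
\|\widehat Y_\tau-\widehat Y_{\tau'}\|_{L^2}\le K\Big|\frac1{1+\tau}-\frac1{1+\tau'}\Big|\le K\Big|\log\frac{1+\tau}{1+\tau'}\Big|.
$$

Now apply Lemma 3 to $\Phi(\tau)-\log(1+\tau)=h(\widehat Y_\tau)-h(Y_0)$.

In part 3 we have $\delta\le2\varepsilon^{1/6}$. Suppose first that $r\le\varepsilon^{-7/12}$, so that $\tau\le\varepsilon^{1/4}$ and $\Phi(\tau)=O(\varepsilon^a)$. The covariance determinant of $S^G$ is

$$
\frac{\frac12\big(\frac12+\frac23n_6\mu^2\big)-\frac14n_4^2\mu^2}{(1+\mu)^2}=\frac{1+\xi^2\mu^2/3}{4(1+\mu)^2}.
$$

Thus $S^G$ is regular, and the claim follows from Lemma 3 and the first bound in Eq. (13). If instead $r>\varepsilon^{-7/12}$, then $\mu\ge\varepsilon^{-1/6}$. The second bound in Eq. (13) gives

$$
h_r=\Phi(\tau)+\log\frac{\pi e\,\xi(1+\mu)}{\sqrt3\,M}+O(\varepsilon^a)=-\log w(r)+O(\varepsilon^a).
$$

For part 4, note that $H_r=(1+1/r)S(r)+EH_r$, where $1/r\le F$ and, by Lemma 2, $|EH_r|\le K$. Hence $H_r$ is regular, and so is its limit $H$. The left side of the claimed identity equals

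$$
\chi(H_r)+E\log\Big(1+\frac M{r^2|H_r|^2}\Big).
$$

Lemmas 2 and 3 compare the first term with $\chi$. For the second, use $M/r^2\le KM/\theta$ and $\log(1+x)\le x^b/b$. By Eq. (10), $E|H_r|^{-2b}\le K$ for a small absolute $b>0$. ∎

## V. Mutual information and capacity

Except in Theorem 2, we now assume $\varepsilon\le\varepsilon_0(F)$, with $\varepsilon_0$ sufficiently small. We regard $V$ as a function of $p$. In the normalized variables,

$$
V=\inf_{\lambda\ge0}\int e^{\lambda(p-r^2)}w(r)\,d^2c,\qquad
\mathcal L:=\log(1+P/P_1)=\log(1+\varepsilon^2p).
$$

### A. Input signal distribution

Part 2 of Proposition 1 gives

$$
w\asymp\frac M{(1+\mu)(1+\tau)},\qquad w\le\frac M{\pi e}e^{K\varepsilon^a},\qquad
\int_{r>r_0}w\le K\varepsilon^{1/2}\int_{r\le r_0}w. \tag{16}
$$

For the second bound, separate the cases $\tau\le\varepsilon^{1/4}$ and $\mu\ge\varepsilon^{-1/6}$. For the third, the outer integral is at most $KM\varepsilon^{-1/2}$ and the inner one is at least $M/(K\varepsilon)$. We also have $V\le\int w\le KM\varepsilon^{-2}$.

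For an input density $\nu$ put $J(\nu)=h(\nu)+E_\nu\log w$. If $\nu$ has power at most $p$, nonnegativity of relative entropy gives

$$
J(\nu)\le\log V. \tag{17}
$$

Set $p_0=\varepsilon^{-7/8}$. For $p\le p_0$, take $\lambda=1/p$ to bound $V$ above, and take a circular Gaussian $\nu$ in Eq. (17) to bound it below. This yields

$$
\log V=\log(Mp)+O(\varepsilon^a)\qquad(p\le p_0). \tag{18}
$$

Since $V$ is nondecreasing, $V\ge M\min(p,p_0)/K$ for all $p$.

Our main input distribution is

$$
\nu_p(c)\propto w(r)\,e^{-\lambda_pr^2}\,\mathbf 1\{r\le r_0\}, \tag{19}
$$

where $\lambda_p\ge0$ is the least value for which the power is at most $p$. Then $\lambda_p(p-Er^2)=0$. The number $\lambda_p$ is nonincreasing in $p$ and vanishes for $p\ge r_0^2$.

Let $N_p=\int_{\mathbb C}we^{-\lambda_pr^2}$. The last bound in Eq. (16) remains true after inserting the nonincreasing factor $e^{-\lambda_pr^2}$. Hence

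$$
\log V\le\lambda_pp+\log N_p\le J(\nu_p)+K\varepsilon^{1/2}\le\log V+K\varepsilon^{1/2}. \tag{20}
$$

Using $\lambda_{p_0}$ in the definition of $V(p_0/2)$, we get $\log V(p_0/2)\le\log V(p_0)-\lambda_{p_0}p_0/2+K$. With Eqs. (18) and (16), this shows that

$$
\lambda_p\le K/p_0,\qquad N_p\ge Mp_0/K\qquad(p\ge p_0). \tag{21}
$$

### B. Capacity at all powers

**Theorem 1.** *There is an absolute $a>0$ with the following property. For every $F\ge2$ there are $\varepsilon_0,K>0$ such that, for every $M$, every pulse satisfying Eq. (5), every $\varepsilon\le\varepsilon_0$, and every $P>0$,*

$$
\Big|\,\mathcal C(P)-\log\big[1+V+e^\chi\log(1+P/P_1)\big]\Big|\le K\varepsilon^a .
$$

*If $Mp\ge\varepsilon^{-1/3}$ and $\mathcal L\le M\varepsilon^{-1/2}$, the input (19) attains the capacity within $K\varepsilon^a$.*

*Proof of the upper bound.* Suppose first that $p\le p_0$. Then $\mathcal L\le\varepsilon$, and by Eq. (18) the claimed value is $\log(1+Mp)+O(\varepsilon^a)$. Proposition 1 and Eq. (16) give $h_r\ge\log(\pi e/M)-K\varepsilon^a$ for every $r$. The bound follows from $h(Z)\le\log(\pi eE|Z|^2)$ and Eq. (9).

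For larger $p$ we use duality [10]. Suppose that a positive function $g$ satisfies

$$
-E[\log g(Z)\mid c]\le h_r+\kappa\qquad\text{for every } c. \tag{22}
$$

Bound $h(Z)$ by the cross entropy with the density proportional to $g(z)e^{-\lambda|z|^2}$. By Eq. (7),

$$
\mathcal C\le\lambda(p+1)+\log\int g(z)e^{-\lambda|z|^2}d^2z+\kappa. \tag{23}
$$

We will also use the following bound, obtained by integration by parts and Jensen's inequality:

$$
\int\frac{e^{-\lambda|z|^2}d^2z}{\pi(1+|z|^2)}\le\log(1+1/\lambda). \tag{24}
$$

Choose

$$
g(z)=w(|z|)+\frac{M\varepsilon^{-3/4}}{(1+|z|^2)^{11/10}}+\frac{e^\chi}{\pi(1+|z|^2)},\qquad r_1=M\varepsilon^{-2}.
$$

We verify Eq. (22) with $\kappa=K\varepsilon^a$, keeping one term of $g$ in each of three ranges.

*The range $r\le r_0$.* Put $y(r)=\log(1+\sqrt\varepsilon\,r)$. Both $\log(1+\tau)$ and $\log(1+\xi^2\mu^2/3)$ are $K$-Lipschitz in $y$. By part 2 of Proposition 1,

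$$
|\log w(|Z|)-\log w(r)|\le K(D+D^a),\qquad D=|y(|Z|)-y(r)|.
$$

Let $X=\sqrt\varepsilon\,|Z-c|/(1+\sqrt\varepsilon\,r)$. Equation (11) gives $E|Z-c|\le K(1+\mu)$, so $EX\le K(\sqrt\varepsilon+\theta)\le K\varepsilon^{1/6}$. The ratio $e^{y(|Z|)-y(r)}$ lies between $\max(1-X,\varepsilon)$ and $1+X$. Hence $D\le2X\log(1/\varepsilon)$. Jensen's inequality and part 3 of Proposition 1 now give Eq. (22).

*The range $r_0<r<r_1$.* Keep the second term. By part 1 of Proposition 1, $e^{h_r}\ge r^2t^3/(KM)$. By Jensen's inequality it suffices to show that

$$
\frac{\varepsilon^{3/4}(1+E|Z|^2)^{11/10}}{r^2t^3}
$$

tends to zero with $\varepsilon$, uniformly in $r$ and $M$. For $\theta\le1$ we have $t^3\ge\varepsilon^{1/2}$ and $r\le1/\varepsilon$, so Eq. (7) bounds this ratio by $K\varepsilon^{1/20}$. For $1\le\theta\le M/\varepsilon$, Eqs. (7) and (14) bound it by

$$
K\varepsilon^{3/4}(\theta/\varepsilon)^{1/5}(1/\theta+1/M)\le K\varepsilon^{7/20}.
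$$

*The range $r\ge r_1$.* Keep the third term and apply part 4 of Proposition 1, where now $M/\theta\le\varepsilon$.

For $p\ge p_0$, take $\lambda=\lambda_p+\varepsilon/(p+1)$ in Eq. (23). By Eqs. (21) and (24), the integral there is at most

$$
N_p+KM\varepsilon^{-3/4}+e^\chi\mathcal L+K\log(1/\varepsilon)\le(1+K\varepsilon^{1/8})N_p+e^\chi\mathcal L .
$$

Thus $\mathcal C\le\lambda_pp+\log(N_p+e^\chi\mathcal L)+K\varepsilon^a$. If $p\le r_0^2$, then $e^\chi\mathcal L\le K\le K\varepsilon^{7/8}N_p$. Otherwise $\lambda_p=0$. In both cases Eq. (20) completes the upper bound.

*Proof of the lower bound.* We use three inputs.

*A Gaussian input.* Let $Mp\le\varepsilon^{-1/3}$, and let $c$ be circular Gaussian of power $p$. With $b=p/(p+1/M)$, Eq. (9) gives

$$
E|c-bZ|^2\le p\big[(1+Mp)^{-1}+K\varepsilon^{2/3}\big].
$$

Hence $I\ge h(c)-h(c-bZ)\ge\log(1+Mp)-K\varepsilon^{1/3}$. This settles the case $Mp\le\varepsilon^{-1/3}$.

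*The input $\nu_p$.* Let $\mathcal E=\{\Lambda\le E\Lambda+\varepsilon^{-1/12}\}$. This event is independent of $c$. By Chebyshev's inequality its complement has probability $\pi_0\le K\varepsilon^{1/6}/M$.

On $\mathcal E$, Eq. (8) gives $\|D_cZ-\mathbb 1\|\le K\varepsilon^{1/12}$ throughout the disk $r\le r_0$. So $c\mapsto Z$ is injective on that disk. Conditioning on the noise and changing variables, we get

$$
h(Z\mid\mathcal E)\ge h(\nu_p)-K\varepsilon^{1/12}.
$$

At fixed $c$, conditioning on $\mathcal E$ at most doubles the density of the normalized output, and changes it by at most $2\pi_0$ in $L^1$. Lemma 3 therefore gives $h(Z\mid c,\mathcal E)\le Eh_r+K\pi_0^{1/2}$. By part 3 of Proposition 1 and Eq. (20), $I(c;Z\mid\mathcal E)\ge\log V-K\varepsilon^a$.

Let $h_{\rm b}$ denote binary entropy. Since $\pi_0\log V\le K\varepsilon^{1/6}M^{-1}\log(M/\varepsilon)$, we conclude that

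$$
I(c;Z)\ge(1-\pi_0)\,I(c;Z\mid\mathcal E)-h_{\rm b}(\pi_0)\ge\log V-K\varepsilon^a. \tag{25}
$$

Suppose that $Mp\ge\varepsilon^{-1/3}$ and $\mathcal L\le M\varepsilon^{-1/2}$. Recall that $V\ge M\min(p,p_0)/K$, and that $\mathcal L\le\varepsilon$ when $p\le p_0$. It follows that $1+e^\chi\mathcal L\le K\varepsilon^{1/3}V$. So Eq. (25) settles this case and proves the last assertion of the theorem.

*A log-uniform input.* Let $R\ge M/\varepsilon$ and $p>R^2$. Give $c$ a uniform phase and an independent $\log r^2$ that is uniform on $[\log R^2,\log p]$. The law of $\sqrt MZ/c$ is a mixture of the laws of $H_r$ with $r\ge R$. It is therefore regular, and its $d$-distance from $H$ is at most $K\sqrt{M/(\varepsilon R)}$.

Regard complex logarithms as points of the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$. Then $h(\log X)=h(X)-E\log|X|^2$, and

$$
\begin{aligned}
I&\ge h(\log c)-h\big(\log(Z/c)\big)=\log\log(p/R^2)+\chi(\sqrt MZ/c)\\
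&\ge\log\log(p/R^2)+\chi-K\big(M/(\varepsilon R)\big)^a.
\end{aligned} \tag{26}
$$

It remains to treat $\mathcal L>M\varepsilon^{-1/2}$. Take $R=r_1$. Then $\log(p/r_1^2)=\mathcal L\,(1+O(\varepsilon^{1/3}))$, so this input attains $\log(e^\chi\mathcal L)-K\varepsilon^a$.

Mix $\nu_p$ and the log-uniform input with probabilities $\pi_1,\pi_2$ proportional to $V$ and $e^\chi\mathcal L$. Both inputs obey the power constraint, and their supports are disjoint. The test $|Z|>1/\varepsilon$ distinguishes them. Under $\nu_p$ it errs with probability at most $\varepsilon^2(r_0^2+1)$, by Eq. (7). Under the other input it errs with probability at most $\sup_{r\ge r_1}\Pr(|H_r|\le\varepsilon)\le K\varepsilon^a$. The chain rule and Fano's inequality give

$$
I\ge h_{\rm b}(\pi_1)+\pi_1\log V+\pi_2\log(e^\chi\mathcal L)-K\varepsilon^a=\log(V+e^\chi\mathcal L)-K\varepsilon^a .
$$

Since $V\ge p_0/K$ here, this completes the proof. ∎

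### C. Asymptotics

At very large power the noise need not be weak.

**Theorem 2.** *Fix $\gamma,Q,L,\Delta>0$ and a pulse with at least two nonzero samples. Then, as $P\to\infty$,*

$$
\mathcal C(P)=\log\log(P/P_1)+\chi+o(1).
$$

*Proof.* Choose $F\ge\varepsilon$ for which Eq. (5) holds, and fix $R\ge M/\varepsilon$. Equations (23), (24), and (26) do not require $\varepsilon$ to be small. Take

$$
g(z)=\frac{e^\chi}{\pi(1+|z|^2)}+\frac A{(1+|z|^2)^2}.
$$

For $r\ge R$, part 4 of Proposition 1 gives Eq. (22) with $\kappa=K(M/(\varepsilon R))^a$. For $r\le R$, it holds when $A$ is large enough, by part 1 and Eq. (7). The constant $A$ does not depend on $p$.

With $\lambda=1/(p\log p)$, Eq. (23) gives $\mathcal C\le\log\log p+\chi+\kappa+o(1)$. Equation (26) is the matching lower bound. Finally let $R\to\infty$. ∎

We next compare Theorem 1 with Ref. [7]. Let $w_0$ be $w$ with $\Phi$ replaced by zero. The input found to be optimal there is $\nu^0\propto w_0e^{-\lambda r^2}$, with $\lambda$ chosen to give power $p$. It maximizes $h(\nu)+E_\nu\log w_0$ under the power constraint, and the maximum is $\mathcal C_0$.

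**Corollary 1.** *Assume Eq. (5) with $F$ fixed, and $\varepsilon\le\varepsilon_0$. The following statements are uniform in $M$.*

1. *For $P\le P_*$,*
$$
\mathcal C=\mathcal C_0+O\big(\varepsilon^a+(P/P_*)^a+QL/(T_0P)\big).
$$
2. *If $\varepsilon\to0$ and $\gamma LP\to\infty$ with $\mathcal L\le M/\varepsilon$, then*
$$
\mathcal C=\log\frac{\sqrt3\,T_0}{e\,\xi\gamma QL^2}+\log\log\big(\gamma L\min(P,P_*)\big)+o(1).
$$
3. *Let $\gamma LP=\varepsilon^{-b}$ with fixed $1/3<b<1$, so that $P$ is inside the intermediate range. As $\varepsilon\to0$, we have $\mathcal C_0-\mathcal C\to\log(3b)$, and the mutual information of $\nu^0$ satisfies*
$$
\mathcal C-I_{\nu^0}\ge\Big[\frac{(3b-1)^2}{12b}-o(1)\Big]\log\frac1\varepsilon .
$$

*Proof.* For part 1, Jensen's inequality gives $E|\Phi(\tau)|\le K(P/P_*)^a$ for every admissible input. Apply this to $\nu^0$ in Eq. (17) and to $\nu_p$ in Eq. (20). We get $|\log V-\mathcal C_0|\le K(P/P_*)^a+K\varepsilon^{1/2}$. It remains to note that $(1+e^\chi\mathcal L)/V\le K/(M\min(p,p_0))$.

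For part 2, write

$$
V=\frac M{e\varepsilon}\inf_{\lambda\ge0}\int_0^\infty e^{\lambda(\gamma LP-\mu)}\,\frac{e^{-\Phi(\sqrt{\varepsilon\mu^3})}}{\sqrt{1+\xi^2\mu^2/3}}\,d\mu .
$$

By part 2 of Proposition 1, the last fraction differs from $\sqrt3\,(\xi\mu)^{-1}\mathbf 1\{1\le\mu\le\varepsilon^{-1/3}\}$ by at most $K$ in $L^1(d\mu)$. Let $y=\log(\gamma L\min(P,P_*))$. For a lower bound, restrict the integral to $\mu\le\gamma LP$. For an upper bound, take $\lambda=1/(\gamma LPy)$ if $P\le P_*$, and $\lambda=0$ otherwise. The result is

$$
V=\frac{\sqrt3\,M}{e\xi\varepsilon}\,\big(y+O(\log y)\big),
$$

and $1+e^\chi\mathcal L=o(V)$. This proves part 2. The same calculation gives $\mathcal C_0$, with $y=\log(\gamma LP)$, and hence the limit $\log(3b)$ in part 3.

For the last bound, the cross-entropy estimate with Eq. (24) and $\lambda=1/(p+1)$ gives

$$
h(Z)\le E\log(2+r^2)+\log\log(2+p)+K.
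$$

Also $s_1s_2\ge\varepsilon(2+r^2)\min(1+\tau,1/\varepsilon)$. By part 1 of Proposition 1,

$$
I_{\nu^0}\le\log(M/\varepsilon)+\log\log(2+p)-E\log\min(1+\tau,1/\varepsilon)+K .
$$

Under $\nu^0$, the variable $\mu$ has density proportional to $e^{-\lambda\mu}(1+\xi^2\mu^2/3)^{-1/2}$ for some $\lambda\to0$. Its mean is $\varepsilon^{-b}\asymp1/(\lambda\log(1/\lambda))$. Hence $\log\mu/\log(1/\varepsilon)$ converges in law to a uniform variable on $[0,b]$. By Fatou's lemma, the subtracted expectation divided by $\log(1/\varepsilon)$ has lower limit at least

$$
\frac1b\int_{1/3}^b\frac{3x-1}2\,dx=\frac{(3b-1)^2}{12b}.
$$

Since part 2 gives $\mathcal C\ge\log(M/\varepsilon)$ for small $\varepsilon$, the claim follows. ∎

Reference [7] assumes many samples per pulse. In that case Eq. (2) becomes fully explicit.

**Corollary 2.** *Under the assumptions of Theorem 1, Eq. (2) holds with error $O(\varepsilon^a+M^{-a})$ after the replacements*

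$$
\Phi(\tau)\to\frac12\log\Big(1+\frac{16\,n_6n_8}{9\,\xi^2}\,\tau^2\Big),\qquad \chi\to-1-\gamma_E,
$$

*where $\gamma_E$ is Euler's constant.*

*Proof.* Both $\widehat Y_\tau$ and $H$ are normalized sums of independent centered vectors with bounded third moments. By Lindeberg's replacement argument, each is within $d$-distance $KM^{-1/2}$ of the Gaussian with the same covariance. These Gaussians are regular: their covariances are bounded, and their entropies are at least those of $\widehat Y_\tau$ and $H$, hence at least $-K$. So Lemma 3 applies, uniformly in $\tau$.

The covariance of $Y_\tau$ is

$$
\begin{pmatrix}\frac12+\frac29n_8\tau^2&-\frac12n_4\\[2pt]-\frac12n_4&\frac23n_6\end{pmatrix},
$$

with determinant $\xi^2/12+\frac4{27}n_6n_8\tau^2$. The Gaussian associated with $H$ is circular, and its value of $\chi(\cdot)$ is $-1-\gamma_E$. ∎

The variance $\frac29n_8\tau^2$ agrees with the next-to-leading correlators (A1) and (A3) of Ref. [7]. For $P_*\ll|C|^2\ll P_1$ it is a small part of the total output variance. Nevertheless it dominates the radial variance, and this is why it changes the entropy.

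## VI. Conclusion

For weak noise and pulses satisfying Eq. (5), we determined the capacity of the model of Ref. [7] at every power, with a converse over all input laws and an error $O(\varepsilon^a)$. At large signal-to-noise ratio, the earlier formula is correct for $P\ll P_*$. Near $P_*$ the independent phase errors of the samples turn into amplitude noise in the projection, and the capacity levels off. It rises appreciably again only when $e^\chi\log(P/P_1)$ becomes comparable with $V$.

These results concern the discrete channel (4) with its prescribed detector. That channel represents a continuous fiber only while the broadened signal stays inside the noise band. The uniformity in $M$ makes Corollary 1 compatible with this requirement. The limit in Theorem 2 lies outside it and is a property of the discrete model. We have not optimized $a$ or computed $K$ and $\varepsilon_0$.

## Appendix: Proofs of Lemmas 1 and 2

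**Gaussian coordinates.** Decompose each Brownian motion as

$$
B(s)=u_0\frac{\sin\pi s}\pi+\frac{u_1+iu_2}{\sqrt2}\,s+B'(s).
$$

Here $u=(u_0,u_1,u_2)$ is standard Gaussian and independent of $B'$, and $B'(1)=0$. All derivatives below are taken with respect to $u$.

For a sample with input $\rho\ge0$, we have $\Theta=b_0+b_1u_0+b_2u_0^2$, with coefficients independent of $u_0$. Both $b_1/\varepsilon$ and $\partial_0\Theta/\varepsilon$ are Gaussian, with mean $4\rho/\pi^2$ and a positive variance that is an absolute constant. If $X$ is either of these variables, or $X=\rho+\alpha$, then

$$
\Pr\big(|X|\le x(1+\rho)\big)\le Kx. \tag{A1}
$$

Indeed, the density of $X$ is bounded. For $\rho\ge1$ and small $x$, it is at most $Ke^{-\rho^2/K}$ on the interval in question.

For an integer $k\ne0$, put $y=1+4k^2b_2^2$. The Gaussian integral over $u_0$ gives

$$
|E_{u_0}e^{ik\Theta}|=y^{-1/4}e^{-k^2b_1^2/(2y)}\le|kb_1|^{-1/2}.
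$$

By Eq. (A1), for any angle $\varphi$ that is a function of the remaining random variables,

$$
|Ee^{ik(\Theta+\varphi)}|\le K(|k|\varepsilon\rho)^{-1/2}. \tag{A2}
$$

**Proof of Lemma 2.** Expand the difference between the distribution function of $\Theta\bmod2\pi$ and the uniform one in a Fourier series. It is at most

$$
K\sum_{k\ge1}|Ee^{ik\Theta}|/k\le K(\varepsilon\rho)^{-1/2}.
$$

The quantile coupling with a uniform angle $\phi$ therefore gives $E|U(\rho)-\rho e^{i\phi}|\le1+K\sqrt{\rho/\varepsilon}$. Couple the samples independently and sum. Since $1/r\le F/\theta$,

$$
E|H_r-H|\le K\sqrt M\,(r^{-1}+\theta^{-1/2})\le K\sqrt{M/\theta}.\qquad∎
$$

**Proof of Lemma 1.** Write $S=S(r)=M^{-1/2}\sum_jS_j$, where

$$
S_j=f_j\operatorname{diag}(s_1^{-1},s_2^{-1})\,(U_j-EU_j).
$$

Put $\ell=\max(1,\theta)$.

*Step 1: moments.* The phase $\Theta$ and its first two derivatives are $O(\varepsilon(1+r))$ in every $L^m$. Differentiating Eq. (11) for $\theta\le1$, and Eq. (6) for $\theta\ge1$, we find

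$$
\|\nabla^kS_j\|_{L^m}\le K\ell^k,\qquad k=0,1,2. \tag{A3}
$$

In particular $E|S|^2\le K$, since the $S_j$ are independent and centered.

*Step 2: nondegeneracy.* Define the $2\times2$ matrix

$$
\Gamma=\ell^{-2}\,\nabla S\,\nabla S^T=\frac1{\ell^2M}\sum_j\nabla S_j\nabla S_j^T .
$$

We claim that

$$
\Pr(\det\Gamma\le\eta)\le K\eta^{1/20}. \tag{A4}
$$

Consider a sample with $f_j\ge1/F$, and let $U^\perp=iU$. For $v\in\mathbb R^2$,

$$
\nabla(v\cdot U)=v\cdot\big(e^{i\Theta}\nabla B(1)\big)+(v\cdot U^\perp)\nabla\Theta .
$$

The first term has length $|v|/\sqrt2$ and no $u_0$ component. Hence $|v\cdot U^\perp|\le|\nabla(v\cdot U)|/|\partial_0\Theta|$, and

$$
|v|+\theta\,|v\cdot U^\perp|\le W\,|\nabla(v\cdot U)|,\qquad
W=\sqrt2+\frac{\sqrt2\,|\nabla\Theta|+\theta}{|\partial_0\Theta|}.
$$

It follows that

$$
\nabla U\,\nabla U^T\succeq W^{-2}\big(\mathbb 1+\theta^2U^\perp U^{\perp T}\big).
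$$

Now take two such samples $j,k$, and let $\vartheta=\arg U_j-\arg U_k$. The sum of their two matrices $\nabla U\,\nabla U^T$ has determinant at least

$$
(W_j+W_k)^{-4}\big(1+\theta^2|U_j|^2+\theta^4|U_j|^2|U_k|^2\sin^2\vartheta\big). \tag{A5}
$$

Let $0<x\le1$. The numerator in $W$ has mean at most $K\varepsilon(1+r)$. Markov's inequality and Eq. (A1) therefore give $\Pr(W>1/x)\le K\sqrt x$. Equation (A1) also gives $\Pr(|U_j|<xr)\le Kx$.

For $r>0$ and $0<x'\le1$, majorize the indicator of $|\sin\vartheta|\le x'$ by a Fejér kernel and use Eq. (A2):

$$
\Pr(|\sin\vartheta|\le x')\le Kx'\sum_{|m|\le1/x'}|Ee^{2im\vartheta}|\le K\big(x'+\sqrt{x'/\theta}\big).
$$

So $\Pr(|\sin\vartheta|<xt)\le K\sqrt x$. This bound is trivial for $r=0$.

Outside an event of probability $K\sqrt x$, the quantity (A5) is thus at least

$$
\frac{x^{10}}{16}\big(1+\theta^2r^2+\theta^4r^4t^2\big)\ge\frac{x^{10}}K\,\ell^4s_1^2s_2^2 .
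$$

For $\theta\le1$, the last inequality holds because the bracket equals $1+\mu^2+\mu^2\tau^2$ and $\tau\le\mu$. For $\theta\ge1$, it holds because $r\ge1/F$. Call the pair good if this lower bound holds. Its contribution to $M\Gamma$ then has determinant at least $x^{10}/K$.

By Eq. (5) and $n_2=1$, at least $\max(2,\,3M/(4F^2))$ samples have $f_j\ge1/F$. They form at least $M/(4F^2)$ disjoint pairs. By Markov's inequality, at least half of these pairs are good with probability at least $1-K\sqrt x$. The function $\sqrt{\det}$ is superadditive on nonnegative $2\times2$ matrices, so on that event $\det\Gamma\ge x^{10}/K$. This proves Eq. (A4).

*Step 3: integration by parts.* Let $0<\eta\le1$, let $\mathbf e$ be a unit vector, and put

$$
\zeta=\frac{\det\Gamma}{\det\Gamma+\eta},\qquad
\omega=\frac{\operatorname{adj}(\Gamma)\,\mathbf e}{\det\Gamma+\eta}.
$$

The vector field $\ell^{-2}\nabla S^T\omega$ on $\mathbb R^{3M}$ is mapped by $\nabla S$ to $\zeta\mathbf e$. For $\varphi\in C_c^\infty(\mathbb R^2)$, Gaussian integration by parts gives

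$$
E[\zeta\,\partial_{\mathbf e}\varphi(S)]=\ell^{-2}E\Big[\varphi(S)\Big(\omega\cdot\mathsf NS-\operatorname{tr}(\nabla\omega\,\nabla S^T)\Big)\Big],\qquad
\mathsf N=\sum_i(u_i\partial_i-\partial_i^2).
$$

All terms have polynomial growth in $u$, so the integration is justified.

The vectors $\mathsf NS_j$ are independent and centered. By Eq. (A3), $\|\mathsf NS\|_{L^2}\le K\ell^2$. Equation (A3) also gives $\nabla S=O(\ell)$, $\Gamma=O(1)$, and $\nabla\Gamma=O(\ell)$ in every $L^m$, with Hilbert–Schmidt norms. Moreover,

$$
|\omega|\le|\Gamma|/\eta,\qquad |\nabla\omega|\le K\eta^{-2}(1+|\Gamma|^2)\,|\nabla\Gamma| .
$$

Therefore $|E[\zeta\,\partial_{\mathbf e}\varphi(S)]|\le K\eta^{-2}\|\varphi\|_\infty$.

It follows that the measure $A\mapsto E[\zeta;\,S\in A]$ has a density of bounded variation, with variation at most $K\eta^{-2}$. By the planar Sobolev inequality, the $L^2$ norm of this density is also at most $K\eta^{-2}$. The rest of the law of $S$ has mass

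$$
E(1-\zeta)\le\Pr(\det\Gamma\le\sqrt\eta)+\sqrt\eta\le K\eta^{1/40}.
$$

Consequently $\Pr(S\in A)\le K\eta^{1/40}+K\eta^{-2}|A|^{1/2}$. Likewise, the laws of $S$ and $S+v$ differ in total variation by at most $K\eta^{1/40}+K\eta^{-2}|v|$. For $|A|,|v|\le1$, choose $\eta=|A|^{1/6}$ in the first bound and $\eta=|v|^{1/3}$ in the second; for null sets let $\eta\to0$. This gives Eq. (10). ∎
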